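# The Folk Theorem with Small Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many automaton states the Folk Theorem requires in discounted repeated games with observed actions and no public randomization. Automata may mix, but their transitions are deterministic. In every finite full-dimensional game, each payoff lying $\varepsilon$ inside the feasible and individually rational set is the exact payoff of a subgame-perfect equilibrium with $O(1/\varepsilon)$ states, for all discount factors close enough to one. In generic full-dimensional games, $O(\log^2(1/\varepsilon))$ states suffice. Neither bound can be improved in its class. The first order is necessary in a particular $2\times2$ game, and the second in almost every prisoner's dilemma in which alternation is efficient.

*Journal of Economic Literature* Classification Numbers: C72; C73

Keywords: Folk Theorem; Finite Automata; Repeated Games.

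## 1 Introduction

The Folk Theorem of Fudenberg and Maskin (1986) states that, in a full-dimensional game, patient players can obtain any feasible and strictly individually rational payoff in subgame-perfect equilibrium. Fudenberg and Maskin (1991) showed that public randomization is not needed for this conclusion, using paths of play that need not be periodic. Since then, several versions of the theorem have been proved for strategies with finite memory.[^1] These results leave open how much memory is needed.

Our starting point is Carmona and Sabourian (2021, Theorem 4). They combine approachability with discounting and a statistical test due to Gossner (1995) to prove a Folk Theorem for finite automata, with mixed minmax payoffs and any number of players. Their equilibria approximate the target payoff. Their automata record a whole punishment phase, so the number of states is exponential in $1/(1-\delta)$, where $\delta$ is the discount factor.

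In this paper, we find the optimal worst-case order of the number of states, both for all full-dimensional games and for generic ones. Consider the payoffs lying $\varepsilon$ inside the feasible and individually rational set. We show that, for all $\delta$ close to one, each of them is attained exactly by automata with $O(1/\varepsilon)$ states, and generically with $O(\log^2(1/\varepsilon))$ states. We prove matching lower bounds in two-player games. The second lower bound holds for almost every game in an open set, and it applies to each player's automaton separately. Throughout, automata choose mixed actions and have deterministic transitions.

The main difficulty in the generic upper bound is to divide time among action profiles in precise proportions. Counting periods takes too many states. Jointly controlled lotteries take few states, but they are inefficient while they run. We construct a timer in which two players leave a given profile with small probabilities. If one of them leaves, the timer stops. If both leave, the stakes rise and a less accurate timer is started. Each layer of this recursion halves the error, so $O(\log(1/\varepsilon))$ layers are enough, and each layer uses $O(\log(1/\varepsilon))$ states. Punishments use neither a test nor a long record of past play.

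The $\log^2(1/\varepsilon)$ lower bound rests on two observations. First, the minmax theorem converts a nearly efficient equilibrium into optimal play in a zero-sum stochastic game in which each player controls the other's payoff. Second, because players mix independently, the unexpected change in the value of that game is uncorrelated with the logarithm of the probability of the realized profile. This yields an entropy inequality that small automata cannot satisfy.

Several of our tools have a history. Boxes of payoffs in which each player's value is set by an opponent appear in Ely and Välimäki (2002) and Hörner and Olszewski (2006), and are examples of the self-supporting sets of Berg and Schoenmakers (2017). Jointly controlled lotteries are due to Aumann, Maschler and Stearns (see Aumann and Maschler (1995)); Solan, Solan, and Solan (2018) study them with biased coins. Square roots and repeated squaring are familiar in zero-sum stochastic games (Bewley and Kohlberg (1976), Hansen, Koucký, and Miltersen (2009)). We place the player-specific punishments as in Fudenberg and Maskin (1986).

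[^1]: For bounded recall, see Hörner and Olszewski (2009), Mailath and Olszewski (2011) and Barlo, Carmona, and Sabourian (2016). Kalai and Stanford (1988) approximate subgame-perfect equilibria by approximate equilibria in finite automata, and Stahl (2015) discusses exact implementation by finite automata. Neyman (1998) studies automata of bounded size in finitely repeated games. We know of no earlier matching bounds on the number of states in terms of $\varepsilon$.

## 2 The Folk Theorem with small automata

The setting is that of Carmona and Sabourian (2021, Section B). The stage game $G$ has $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $u_i$ on $A=\prod_jA_j$, extended to mixed actions as usual. Her minmax payoff against independent mixed actions is $v_i$. We fix a minmax profile $\mu^i$, in which she plays a best reply. Let

$$\mathcal U=\{z\in\operatorname{co}u(A):z_i\ge v_i\text{ for all }i\}.$$

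The game is *full-dimensional* if $\mathcal U$ has nonempty interior. We use the maximum norm, and write $\mathcal U_\varepsilon$ for the set of points whose closed $\varepsilon$-ball is contained in $\mathcal U$.

The game is repeated infinitely often. Realized actions are observed, mixed actions are not, and there is no public randomization. Payoffs are discounted averages with a common discount factor $\delta\in(0,1)$. We write SPE for subgame-perfect equilibrium.

An *automaton* for player $i$ consists of a finite set of states $S_i$, an initial state, a transition function $S_i\times A\to S_i$ and a behavior function $S_i\to\Delta(A_i)$.

**Definition 1 (Number of states)** *$K(\varepsilon)$ is the least $K$ for which there exists $\delta^*<1$ such that, for every $\delta\ge\delta^*$, every point of $\mathcal U_\varepsilon$ is the payoff of an SPE in which each player uses an automaton with at most $K$ states.*

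Thus $\delta^*$ may depend on $\varepsilon$, but the number of states may not depend on $\delta$. Both the payoff and the equilibrium are exact.

**Definition 2 (Regularity)** *The game $G$ is* regular *if, for each player $i$, the function $u_i$ is one-to-one on $A$, and $a_i$ is a best reply to $a_{-i}$ whenever $a\in A$ satisfies $u_i(a)=v_i$.*

**Lemma 1** *For given action sets, the games that are not regular are contained in a closed set of Lebesgue measure zero.*

Our first result gives the upper bounds.

**Theorem 1** *Let $G$ be full-dimensional. Then $K(\varepsilon)=O(1/\varepsilon)$ as $\varepsilon\to0$. If $G$ is also regular, then $K(\varepsilon)=O(\log^2(1/\varepsilon))$.*

The matching lower bound for regular games concerns a point where an efficient edge meets an individual rationality constraint. Call $\theta\in(0,1)$ *Diophantine* if there is $\nu\ge1$ such that $|q\theta-k|\ge(2q)^{-\nu}$ for all integers $k$ and $q\ge1$. Almost every number in $(0,1)$ is Diophantine, and so is every irrational algebraic one.

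**Definition 3 (Diophantine corner)** *In a two-player game, $z\in\mathcal U$ is a* Diophantine corner *if $z_2=v_2$ and $z=\theta u(a^*)+(1-\theta)u(b^*)$, where $\theta$ is Diophantine and the profiles $a^*,b^*\in A$ satisfy:*

1. *$a_1^*\ne b_1^*$ and $a_2^*\ne b_2^*$;*
2. *$u_1(a^*)>u_1(b^*)$ and $u_2(a^*)<u_2(b^*)$;*
3. *the payoff of every other profile lies strictly below the line through $u(a^*)$ and $u(b^*)$.*

**Theorem 2** *Let $z$ be a Diophantine corner of a two-player game. There exists $c>0$ such that the following holds for all small $\varepsilon>0$ and all $\delta\ge1-\varepsilon$. In any SPE in automata that gives player 1 at least $z_1-\varepsilon$, each player's automaton has at least $c\log^2(1/\varepsilon)$ states.*

In a full-dimensional game, every point of $\mathcal U$ is within $O(\varepsilon)$ of $\mathcal U_\varepsilon$. Hence $K(\varepsilon)=\Theta(\log^2(1/\varepsilon))$ in every regular, full-dimensional two-player game with a Diophantine corner. Section B applies this to the prisoner's dilemma. We do not claim that every regular game needs this many states.

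The first bound in Theorem 1 is also attained, so regularity cannot be dropped from the second. Consider the following game, in which $\mathcal U$ is the triangle with vertices $(1,0)$, $(3,0)$ and $(1,1)$:

$$\begin{array}{c|cc}&\mathrm L&\mathrm R\\\hline \mathrm T&3,0&1,1\\ \mathrm B&0,0&0,0\end{array}$$

**Theorem 3** *In this game, let $0<\varepsilon\le1/2$ and $\delta\ge1-\varepsilon$. In any SPE in automata that gives player 1 at least $3-\varepsilon$, each player's automaton has more than $1/(4\varepsilon)$ states. Consequently, $K(\varepsilon)=\Theta(1/\varepsilon)$.*

## A Appendix

### A.1 Lemmas

**Proof of Lemma 1.** Fix $i$ and $a$. The set $Z$ of functions $u_i$ such that $u_i(a)=v_i$ and $a_i$ is not a best reply to $a_{-i}$ is semialgebraic. It suffices to show that $Z$ has empty interior, since its closure is then null, and the functions that are not one-to-one lie in finitely many hyperplanes.

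Suppose that $u_i$ is interior to $Z$. Raise all its entries except $u_i(a)$ slightly, obtaining $u_i'\in Z$. Both functions have minmax payoff $u_i(a)$. Let $\sigma_{-i}$ minmax $u_i'$, and let $b_i$ be a best reply to it under $u_i$. Then

$$u_i(a)\le u_i(b_i,\sigma_{-i})\le u_i'(b_i,\sigma_{-i})\le u_i(a).$$

So $(b_i,\sigma_{-i})$ puts probability one on $a$. Thus $a_{-i}$ minmaxes $u_i'$, and $a_i$ is a best reply to it under $u_i'$. This contradicts $u'_i\in Z$. ■

For Lemmas 2–6 and Section A.2, normalize $v_i=0$ and let $B=\max_a\|u(a)\|$. Put $\lambda=1-\delta$ and label two actions of each player $0$ and $1$. Constants in $O(\cdot)$ depend only on $G$ unless stated otherwise. We always fix the accuracy parameters first and then take $\delta$ close to one.

All players will use the same states and transitions. Each state $s$ has a mixed profile $\sigma(s)$, successors $\tau(s,a)$, and a *promise* $V(s)\in\mathbb R^n$ of norm at most $B+1$. The state is *consistent* if

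$$V_i(s)=\mathbb E_{\sigma(s)}\big[\lambda u_i(a)+\delta V_i(\tau(s,a))\mid a_i\big]\tag{1}$$

for each $i$ and each $a_i$ in the support of $\sigma_i(s)$. If all states are consistent, then the promises are the continuation payoffs, and no player gains from a one-shot deviation within her support. Transitions after profiles outside the support are specified in Section A.2.

A *box* is a set $X=\prod_i[x_i^0,x_i^1]$. Its *anchors* are the points $z(a)$, $a\in\{0,1\}^n$, given by

$$z_i(a)=\big(x_i^{a_{i+1}}-\lambda u_i(a)\big)/\delta,$$

where player $n+1$ is player 1. Each anchor is within $O(\lambda)$ of a corner of $X$. The box is *available* if each anchor is the promise of a state.

**Lemma 2** *If $X$ is available, then any $x\in X$ can be made the promise of a consistent state by adding one state.*

**Proof.** Let each player $i+1$ mix between $0$ and $1$ so that the expectation of $x_i^{a_{i+1}}$ is $x_i$. After $a$, move to the state with promise $z(a)$. ■

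**Lemma 3** *There is a constant $C_1\ge B$ with the following property. Let $X$ be available and let $z$ be the promise of a state. Any box whose $C_1\lambda$-neighborhood lies in $(X+z)/2$ can be made available by adding $O(1)$ consistent states, with promises in $X$ or in $(X+z)/2$.*

**Proof.** For each anchor $w$ of the new box, create a state with promise $w$. In it, players 1 and 2 choose $0$ and $1$ with equal probabilities, and the others play $0$. If $a_1=a_2$, move to the state with promise $z$. Otherwise, move to a state with a promise $x(a)$.

For $i=1,2$, each action of player $i$ is compatible with exactly one mismatch, so (1) determines $x_i(a)$ at both mismatches. For $i>2$, take $x_i(a)$ to be the same at both and solve (1). This gives $x(a)=2w-z+O(\lambda)$. If $C_1$ is large, then $w\in(X+z)/2$ and $x(a)\in X$, and Lemma 2 applies. ■

We call this operation *halving $X$ toward $z$*. If $X$ and $z$ do not depend on $\delta$, then $m$ halvings make available any fixed box in the interior of $2^{-m}X+(1-2^{-m})z$, for $\delta$ close to one.

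A *route from $z$ to $z'$* is a finite family of consistent states, one of which has promise $z$, that is left only through a single outside state with promise $z'$. The simplest route plays a *word* $(a^1,\dots,a^q)\in A^q$, updating the promise from $V$ to $(V-\lambda u(a^t))/\delta$ in period $t$. For this route,

$$(z-z')/\lambda\to\sum_{t=1}^q(u(a^t)-z)\quad\text{as }\delta\to1,\text{ uniformly in }z.\tag{2}$$

The next lemma imitates a very long word with few states. Let $C_2$ be a large constant, fixed in its proof. A *seed* for $(\bar z,a)\in\operatorname{co}u(A)\times A$ is a word such that, for at least two players $i$, the sum $\sum_t(u_i(a^t)-\bar z_i)$ has the sign of $u_i(a)-\bar z_i$ and absolute value at least $C_2$.

**Lemma 4** *Fix $q$, on which the constants below may depend, and let $\eta>0$ be small. Suppose that $(\bar z,a)$ has a seed of length at most $q$, and that $g=u(a)-\bar z$ satisfies $|g_i|\ge\eta$ for all $i$. Let $\delta$ be close to one, $T\in[\eta^{-5},\eta^{-7}]$ and $\|z-\bar z\|\le\eta^3$. Then there is a route from $z$ to some $z'$, with $O(\log^2(1/\eta))$ states, such that*

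$$(z-z')/\lambda=T\big(g+O(\eta)\big).$$

*All its promises are within $\eta^{-O(1)}\lambda$ of $z$.*

**Proof.** Call the two players in the seed 1 and 2. The *gap* of a pair of states $(S,E)$ is $(V(S)-V(E))/\lambda$. We construct pairs $(S_k,E_k)$ with gaps $x^k$, for $k=0,\dots,m$. The route will start at $S_m$ and exit to $E_m$.

Take a parameter $w$ with $\|w-\bar z\|\le2\eta^3$. Give $S_0$ the promise $w$, and let the seed lead from $S_0$ to $E_0$. By (2), $x^0=O(1)$, and for $i=1,2$ the coordinate $x_i^0$ has the sign of $g_i$ and absolute value at least $C_2-1$.

The estimates below show inductively that all gaps are at most $\eta^{-O(1)}$ in norm. So, for $\delta$ close to one, all promises are within $3\eta^3$ of $\bar z$, and replacing $\delta$ by one does not affect the stated errors.

(I) *Doubling a gap.* Let $(S,E)$ have gap $x$, where play at $E$ is not yet specified. At $E$, let players 1 and 2 mix between $0$ and $1$, and let the others play $0$. A match leads to $S$, and a mismatch to a new state $E'$. Let $x'$ be the gap of $(S,E')$, and let $p$ be the probability that player 2 plays $1$. Player 1's conditions (1) read

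$$\delta px_1'=x_1+\alpha(p),\qquad\delta(1-p)x_1'=x_1+\beta(p),$$

where $\alpha$ and $\beta$ are affine, with coefficients bounded in terms of $B$. If $|x_1|$ is large, the map $p\mapsto(x_1+\alpha(p))/(2x_1+\alpha(p)+\beta(p))$ is a contraction of $[0,1]$. Hence there is a unique solution, it is continuous in the data, and

$$p=\tfrac12+O(1/|x_1|),\qquad\delta x_1'=2x_1+O(1).$$

The same applies to player 2. A mismatch therefore has probability $\pi=\frac12+O(1/|x_1x_2|)$. For $l>2$, condition (1) gives $\delta\pi x_l'=x_l+O(1)$.

Repeat this step $j$ times, keeping $S$ fixed. The first two coordinates grow geometrically, so the final gap $y$ satisfies

$$y_i=2^j(x_i+O(1))\quad(i=1,2),\qquad y_l=2^j\Big(x_l+O\Big(1+\frac{|x_l|}{|x_1x_2|}\Big)\Big)\quad(l>2).\tag{3}$$

These constants do not depend on $q$. Fix $C_2$ so large that, whenever $|x_1|,|x_2|\ge C_2-1$, the above applies and $y_i/x_i\ge2^{j-1}$ for $i=1,2$.

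(II) *Taking a square root.* Let $(S,E')$ have gap $y$. Suppose that, for $i=1,2$, $y_i$ has the sign of $g_i$ and $|y_i|\ge\eta^{-5}$. Create a state $S'$ at which $a$ is played, except that players 1 and 2 switch to another action with probabilities $p_1$ and $p_2$. If neither switches, stay at $S'$. If one switches, go to $E'$. If both switch, go to $S$.

Let $x'$ be the gap of $(S',E')$. Player 1's conditions (1) read

$$(\lambda+\delta p_2)x_1'=u_1(a)-V_1(E')+\alpha p_2,\qquad x_1'=\delta p_2y_1+\beta(p_2),$$

where $\alpha$ is bounded and $\beta$ is affine with bounded coefficients. Eliminating $x_1'$ gives a quadratic equation in $p_2$. Its leading coefficient is $y_1+O(1)$, its linear coefficient is $O(1)$, and its constant term is $-g_1+O(\eta^3)$. It thus has a unique positive root, continuous in the data. Since $g_1y_1\ge\eta^{-4}$,

$$p_2=(1+O(\eta^2))\sqrt{g_1/y_1},\qquad x_1'/g_1=(1+O(\eta^2))\sqrt{y_1/g_1}.\tag{4}$$

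The same holds with the players interchanged. In particular, $p_i=O(\eta^2)$ and $|x_i'|\ge\eta^{-2}/2$ for $i=1,2$. For $l>2$, condition (1) gives

$$\big(1-\delta(1-p_1)(1-p_2)\big)x_l'=g_l+\delta p_1p_2y_l+O(\eta^2).\tag{5}$$

The coefficient on the left is $(p_1+p_2)(1+O(\eta^2))$.

(III) *Iteration.* Put $J=\lfloor\log_2T\rfloor$ and $m=2\lceil2\log_2(1/\eta)\rceil$. From $(S_k,E_k)$, apply (I) $j_k\in\{J,J+1\}$ times and call the last new state $E_{k+1}$. Then apply (II) to $(S_k,E_{k+1})$ to obtain $S_{k+1}$. This uses $O(mJ)=O(\log^2(1/\eta))$ states in all.

Let $t_i^k=x_i^k/g_i>0$ for $i=1,2$. By (3) and (4), $\log_2t_i^1=O(\log(1/\eta))$, and for $k\ge1$,

$$\log_2t_i^{k+1}=\tfrac12\big(j_k+\log_2t_i^k\big)+O(\eta^2).$$

Hence, for $m/2\le k\le m$,

$$\log_2t_i^k=J+\sum_{h=1}^{k-1}(j_h-J)2^{h-k}+O(\eta).\tag{6}$$

Take $j_0=J$, and let $j_{m-1}-J,\dots,j_1-J$ be the leading binary digits of $\log_2T-J$. Then $x_i^m=T(g_i+O(\eta))$ for $i=1,2$.

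For $l>2$ and $k\ge1$, put $r^k=x_l^k/\sqrt{t_1^kt_2^k}$. In the first application of (II) we have $p_1p_2y_l=O(1)$, so $r^1=O(1)$. In the later ones, (3)–(5) give

$$r^{k+1}=\gamma_k\big(g_l+r^k+O(\eta^2)(1+|r^k|)\big),\qquad\gamma_k=(1+O(\eta^2))\frac{\sqrt{p_1p_2}}{p_1+p_2}.$$

As $\gamma_k\le0.6$, we have $r^k=O(1)$ for all $k$. For $k\ge m/2$, (4) and (6) give $\gamma_k=\frac12+O(\eta)$, so $r^{k+1}-g_l=\frac12(r^k-g_l)+O(\eta)$. Therefore $r^m=g_l+O(\eta)$, and $x^m=T(g+O(\eta))$.

(IV) *The initial promise.* The promise $V(S_m)$ is a continuous function of $w$ and is within $\eta^{-O(1)}\lambda$ of $w$. Thus $w\mapsto z+w-V(S_m)$ maps the ball of radius $2\eta^3$ about $\bar z$ into itself. By Brouwer's theorem, $V(S_m)=z$ for some $w$. ■

We now use routes to make boxes available without relying on any other states.

**Lemma 5** *Suppose that the cube of radius $r$ about $\bar z$ lies in $\operatorname{co}u(A)$. The following hold for $\delta$ close to one.*

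*(a) Any fixed cube $X$ about $\bar z$ of positive radius at most $r/4$ can be made available with $O(1/r)$ consistent states, whose promises are within $O(\lambda/r)$ of $X$.*

*(b) Let $r=\gamma\varepsilon$, where $\gamma>0$ is fixed and $\varepsilon$ is small. If the hypotheses of Lemma 4 on $(\bar z,a)$ hold for every $a\in A$ with $\eta=\varepsilon^2$, then the cube $X$ of radius $\eta^3/2$ about $\bar z$ can be made available with $O(\log^2(1/\varepsilon))$ consistent states, whose promises are within $\varepsilon^{-O(1)}\lambda$ of $X$.*

**Proof.** Let $z$ be the anchor near the corner of $X$ in direction $d\in\{-1,1\}^n$. We find a route from $z$ to some $z'$ such that each $d_i(z_i-z_i')/\lambda$ exceeds any given constant and stays bounded as $\delta\to1$. Then $z'\in X$. By Lemma 2, one more state has promise $z'$ and leads back to the anchors. Doing this for all anchors proves the lemma.

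Write $\bar z+rd=\sum_a\theta_au(a)$ as a convex combination. For (a), rounding the weights gives a word of length $q$ with $\sum_t(u(a^t)-\bar z)=qrd+O(1)$. Since $\|z-\bar z\|\le r/2$, (2) shows that it suffices to take $q=\lceil C/r\rceil$ for a large constant $C$.

For (b), concatenate the routes of Lemma 4 for all $a\in A$, with $T_a=\eta^{-5}+\theta_a\eta^{-6}$. Then $(z-z')/\lambda=\eta^{-6}(rd+O(\eta))$, which suffices because $\eta/r\to0$. ■

Let $w_i=\min_{z\in\mathcal U}z_i$. Call $c\in\mathcal U$ *stationary* if $c=u(a)$ for some $a\in A$ at which every player $i$ with $c_i=w_i$ plays a best reply. Stationary points will be supported by constant play. Near all other points, seeds exist.

**Lemma 6** *Let $G$ be regular and let $c\in\mathcal U$ not be stationary. There is $q$ such that $(\bar z,a)$ has a seed of length at most $q$ for every $a\in A$ and every $\bar z\in\mathcal U$ close to $c$ with $\bar z_i\notin u_i(A)$ for all $i$.*

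**Proof.** It suffices to find $y\in\operatorname{co}u(A)$, from a finite list that does not depend on $\bar z$, such that for two players $i$ the difference $y_i-c_i$ is nonzero and has the sign of $u_i(a)-\bar z_i$. A long enough word with average payoff near $y$ is then a seed.

Suppose that $u(a)\ne c$. Choose $i$ with $u_i(a)\ne c_i$, and any $j\ne i$. If $u_j(a)\ne c_j$, take $y=u(a)$. Otherwise two distinct feasible points have $j$th coordinate $c_j$. As $u_j$ is one-to-one, $c_j$ lies strictly between its minimum and maximum. Obtain $y$ by moving $u(a)$ slightly toward the minimizer or the maximizer, according to the sign required.

Suppose that $u(a)=c$. Some player $i$ has $c_i=w_i$ and does not play a best reply at $a$. By regularity, $c_i>0$. Take $y=u(\mu^i)$, so that $y_i=0<c_i$. The segment from $c$ to $y$ is feasible, and it leaves $\mathcal U$ immediately because $c_i=w_i$. Hence some $j\ne i$ has $y_j<0=c_j$. Finally, $\bar z\in\mathcal U$ implies $\bar z_i\ge c_i$ and $\bar z_j\ge c_j$, and both inequalities are strict by assumption. So all the signs concerned are negative. ■

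The last lemma is used for the lower bounds. Its first step goes back to Kalai and Stanford (1988). Given a two-player SPE in automata, let $S$ be the set of Pareto-undominated vectors among its finitely many continuation payoffs. We write $V(s)$ for the vector $s\in S$. For each $s$, choose a history $h_s$ with continuation payoff $V(s)$, and let $\sigma(s)$ be the mixed profile played there. For $a\in A$, let $\tau(s,a)\in S$ weakly dominate the continuation payoff after $(h_s,a)$.

**Lemma 7** *Each player's automaton has at least $|S|$ states. Moreover, for each $s$, $i$ and $a_i$ in the support of $\sigma_i(s)$,*

$$V_i(s)\le\mathbb E_{\sigma(s)}\big[(1-\delta)u_i(a)+\delta V_i(\tau(s,a))\mid a_i\big].$$

**Proof.** A player's continuation payoff is the value of a best reply to her opponent's continuation strategy, so it is determined by the opponent's state. Distinct points of $S$ differ in both coordinates. This proves the first claim. The inequality is an equality for the true continuation payoffs, and $V(\tau(s,a))$ dominates them. ■

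### A.2 Proof of Theorem 1

Fix $o$ and $\gamma>0$ such that the cube of radius $4\gamma$ about $o$ lies in $\mathcal U$. Let $\varepsilon$ be small, and put $\bar w_i=(1-\varepsilon)w_i+\varepsilon o_i$. We support every point of $\mathcal U_{C\varepsilon}$, for a constant $C$; rescaling $\varepsilon$ then gives the theorem.

For each player $i$ there will be a punishment state $P_i$ with

$$0\le V_i(P_i)\le\bar w_i-3\gamma\varepsilon/4.\tag{7}$$

Unless stated otherwise, if player $i$ alone plays outside her support, the next state is $P_i$. If several players do so, the state does not change. A deviation by $i$ outside her support is therefore unprofitable at $s$ if

$$V_i(s)\ge V_i(P_i)+B\lambda.\tag{8}$$

Call a promise $z$ *safe for $i$* if $z_i\ge\bar w_i-\gamma\varepsilon/2$. By (7), safety implies (8) for $\delta$ close to one.

#### A.2.1 The basic states

By Lemma 5(a), the cube $X^0$ of radius $\gamma$ about $o$ can be made available with $O(1)$ states. Their promises are safe for all players.

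For each stationary extreme point $c=u(a)$ of $\mathcal U$, create a state with promise $c$ that plays $a$ and returns to itself. Deviations by players with $c_i=w_i$ are ignored. These players are playing best replies. For all other players, $c$ is safe when $\varepsilon$ is small.

For each $i$, choose an extreme point $c^i$ of $\mathcal U$ with $c^i_i=w_i$. If $c^i$ is stationary, let $P_i$ be the state just created for it. Then (7) holds.

With $\mathbf e_i$ the $i$th unit vector, consider the points

- $(1-\varepsilon)c+\varepsilon o$, for each nonstationary extreme point $c$;
- $(1-\varepsilon)c^i+\varepsilon(o-\gamma\mathbf e_i)$, for each $i$ such that $c^i$ is nonstationary.

Move each point by $O(\varepsilon^2)$ so that, for every $j$, its $j$th coordinate is at distance at least $\varepsilon^2$ from $u_j(A)$. The resulting points lie in $\mathcal U_{\gamma\varepsilon}$. Let $X(c)$ and $X^i$, respectively, be the cubes of radius $\varepsilon^6/2$ about them.

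Lemma 5(a) makes these cubes available with $O(1/\varepsilon)$ states. If $G$ is regular, Lemmas 5(b) and 6 do so with $O(\log^2(1/\varepsilon))$ states. In both cases the promises used for a cube are within $Q\lambda$ of it, where $Q=\varepsilon^{-O(1)}$. Those used for $X(c)$ are safe for all players, and those used for $X^i$ are safe for all $j\ne i$.

#### A.2.2 Punishment play

Fix $i$ such that $c^i$ is nonstationary. Obtain $p$ from the center of the lower $i$-face of $X^i$ by reducing coordinate $i$ by $(Q+2B)\lambda$, and set $V(P_i)=p$. Then (7) holds and $p_i\ge\gamma\varepsilon$. Define the *height* of a promise $z$ as $(z_i-p_i)/\lambda$. The states used for $X^i$ have height at least $2B$, so they satisfy (8).

(I) *With $O(\log(1/\varepsilon))$ states, we can make available a box $Y$ whose lower $i$-face has height at most $H=2C_1+1$.*

Halve $X^i$ toward $p$ repeatedly, each time taking the largest box allowed by Lemma 3. The height $y$ of the lower face becomes $y/2+C_1$. It stays at least $2B$, so all new states have height at least $B$. After $O(\log Q)$ halvings it is at most $H$.

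The distances from $p$ to the other faces of $Y$ stay bounded away from zero as $\delta\to1$. All promises in (II) and (III) below will be within a multiple of $\lambda$ of $p$, where the multiple may depend on $\varepsilon$ but not on $\delta$. Such a promise lies in $Y$ as soon as its height is at least $H$, and Lemma 2 then applies. It remains to connect $P_i$, of height zero, to height $H$.

(II) *If $\mu^i_{-i}$ is pure, the connection takes $O(1/\varepsilon)$ states, and $O(1)$ states if $G$ is regular.*

Starting at $P_i$, repeat the profile $a$ in which player $i$ plays a worst reply to $\mu^i_{-i}$. In each period the height rises by at least $p_i-u_i(a)\ge\gamma\varepsilon$. If $G$ is regular, then $u_i(a)<0$, so it rises by at least a positive constant.

(III) *If $\mu^i_{-i}$ is not pure, the connection takes $O(\log(1/\varepsilon))$ states.*

Fix an event $F\subseteq A_{-i}$ with probability $\pi\in(0,1)$ under $\mu^i_{-i}$, and put $\bar\pi=\max\{\pi,1-\pi\}$. Play proceeds in rounds. A round has a *level* $y\in[0,H)$ and begins in one of at most $|A|^{n-1}$ states, with heights in $[y,y+O(1)]$. The first round begins at $P_i$ and has level zero. Each round has three parts.

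*Betting.* The opponents play $\mu^i_{-i}$, and player $i$ chooses $0$ and $1$ with equal probabilities. She wins if she plays $0$ and $F$ occurs, or if she plays $1$ and $F$ does not occur. A loss leads to $P_i$, and each winning profile leads to a new state.

Conditional on any action in any player's support, a win has positive probability. We can thus satisfy (1) by letting each player's new promise depend only on her own action. If the current height is $h$, the height $h'$ after a win solves

$$\delta\Pr(\text{win}\mid a_i)\,h'=h+p_i-u_i(a_i,\mu^i_{-i}).$$

Hence $(y+p_i)/\bar\pi\le h'=O(1)$.

*Leveling.* Let $\underline V$ be the least promise to player $i$ among the states just created, and let $L$ be a large constant. From such a state with promise $V$, put

$$b=(V_i-\underline V)/(1-\delta^L)=O(1/L).$$

The function $\sigma_{-i}\mapsto\max_{a_i}u_i(a_i,\sigma_{-i})$ takes every value in $[0,\max u_i]$, and $\max u_i>0$. So it takes the value $b$ if $L$ is large. For $L$ periods, let the opponents play such a $\sigma_{-i}$ and let player $i$ play a pure best reply. Use a new state for each history of these periods. Update $V_i$ to $(V_i-\lambda b)/\delta$, and each other $V_j$ to $(V_j-\lambda u_j(a))/\delta$.

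Player $i$'s promise stays at least $\underline V$, and it ends at $\underline V/\delta^L$ on every branch. The corresponding height is the next level. If it is at least $H$, all current promises lie in $Y$ and we are done.

*Merging.* Otherwise, devote one period to each $j\ne i$. Let $r^0$ and $r^1$ be the least and greatest promises to $j$ among all states that begin this period. The opponents play $\mu^i_{-i}$, and player $i$ mixes between $0$ and $1$ so that the expectation of $r^{a_i}$ is the current $V_j$. The new promises are

$$V_j'=\frac{r^{a_i}-\lambda u_j(a)}\delta,\qquad V_i'=\frac{V_i-\lambda u_i(a_i,\mu^i_{-i})}\delta,\qquad V_l'=\frac{V_l-\lambda u_l(a)}\delta\quad(l\ne i,j).$$

These satisfy (1), and the height rises by an amount between zero and a constant. After the $n-1$ periods, the whole promise vector depends only on the profiles played during them. Identifying states with equal promises leaves at most $|A|^{n-1}$ states, which begin the next round.

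Each round uses $O(1)$ states and raises the level from $y$ to at least $(y+\gamma\varepsilon)/\bar\pi$. So $O(\log(1/\varepsilon))$ rounds suffice.

(IV) *No player gains by leaving her support at these states.*

All promises in (I)–(III) are safe for every $j\ne i$. For player $i$, (8) holds at the states of (I) and at those with promises in $Y$. At the remaining states, the current and next heights are nonnegative, and one of two cases applies. If the opponents play $\mu^i_{-i}$, a deviation yields at most $\delta p_i$, which is no more than her promise. Otherwise she is playing a stage best reply, and a deviation cannot raise her continuation payoff either.

#### A.2.3 Reaching the target payoff

Choose $m$ with $2\varepsilon\le2^{-m}<4\varepsilon$. For each stationary extreme point $c$, halve $X^0$ toward $c$ a total of $m$ times. This makes available a fixed box $X(c)$ within $O(\varepsilon)$ of $c$. All promises used are safe for all players, since their $i$th coordinates are at least $w_i+2^{-m}(o_i-\gamma-w_i)\ge\bar w_i$.

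Now every extreme point $c$ has an available box $X(c)$ whose center $z^c$ is within $O(\varepsilon)$ of $c$. Comparing support functions shows that $\operatorname{co}\{z^c\}$ contains $\mathcal U_{C'\varepsilon}$, for some constant $C'$.

Let $z\in\mathcal U_{C\varepsilon}$ and write $z=(1-2^{-m})z'+2^{-m}o$. As $z'=z+O(\varepsilon)$, we have $z'\in\operatorname{co}\{z^c\}$ if $C$ is large. So $z'$ is within $\gamma\varepsilon$ of the average $z^*$ of a list of $2^M$ centers, where $M=O(\log(1/\varepsilon))$.

Arrange the list with equal entries adjacent, and replace consecutive pairs by their midpoints $M$ times. Only $O(1)$ distinct values occur at each stage. By Lemmas 2 and 3, the midpoint of the centers of two available boxes can be made the center of an available box with $O(1)$ states. Thus $z^*$ becomes a promise with $O(M)$ states.

Finally, halve $X^0$ toward $z^*$ a total of $m$ times. This makes available the cube of radius $\gamma\varepsilon$ about $(1-2^{-m})z^*+2^{-m}o$, which contains $z$. Lemma 2 gives an initial state with promise $z$. Safety is preserved by convex combinations, so all the promises added here are safe.

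Every state is consistent, and no one-shot deviation is profitable. The automaton is therefore an SPE with payoff $z$. It has $O(1/\varepsilon)$ states, and $O(\log^2(1/\varepsilon))$ states if $G$ is regular. Since only finitely many points $z^*$ occur, one $\delta^*$ serves for all $z$. ■

### A.3 Proof of Theorem 2

Positive affine changes of payoffs affect only the constants. We may thus assume that $u(a^*)=(1,-1)$ and $u(b^*)=(0,0)$, so that $z=(\theta,-\theta)$. The *loss* $\ell=-u_1-u_2$ is zero at $a^*$ and $b^*$ and positive at all other profiles.

Take $S$, $\sigma$ and $\tau$ as in Lemma 7, and put

$$K=|S|,\qquad N=\log(1/\varepsilon),\qquad\eta=\varepsilon^{1/4},\qquad\kappa=\varepsilon^{1/5},\qquad\varphi(x)=x\log(\kappa/x),$$

with $\varphi(0)=0$. Let $L\ge1$ be a large constant, and suppose that $K\le N^2/(40L)$. We derive a contradiction for small $\varepsilon$. Constants in $O(\cdot)$ do not depend on $L$, and $\tilde O(\eta)$ means $O(\eta N^C)$ for some constant $C$.

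#### A.3.1 Reduction to a zero-sum game

For $t\in[0,1]$, let $\Gamma_t$ be the following $\delta$-discounted zero-sum stochastic game. Its states are $S$ and its transitions are $\tau$. At $s$, player $i$ chooses from the support of $\sigma_i(s)$. The stage payoff is $r_t=u_1+t\ell$, which *player 2 maximizes* and player 1 minimizes. By Shapley (1953), $\Gamma_t$ has a value $W_t(s)$ and stationary optimal strategies, characterized by optimality in the one-period games with continuation value $W_t$.

(I) *There are $t$, a state $s_0$ and a stationary optimal pair $\alpha$ in $\Gamma_t$ such that, with $W=W_t$, we have $\theta-\varepsilon\le W(s_0)=\max_sW(s)\le\theta$, and the discounted loss from $s_0$ under $\alpha$ is at most $\varepsilon$.*

By Lemma 7, $\sigma_2$ guarantees $W_0\ge V_1$, and $\sigma_1$ guarantees $W_1\le-V_2\le\theta$. So the nondecreasing function $\overline W(t)=\max_sW_t(s)$ takes values in $[\theta-\varepsilon,\theta]$. Bisection gives nested intervals $[t_k,t_k']$, shrinking to a point $t$, with

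$$\overline W(t_k')-\overline W(t_k)\le\varepsilon(t_k'-t_k).$$

Start from a maximizer of $W_{t_k}$. Let player 2 use a stationary optimal strategy of $\Gamma_{t_k}$, and player 1 one of $\Gamma_{t_k'}$. The discounted average of $r_{t_k}$ is then at least $\overline W(t_k)$, and that of $r_{t_k'}$ is at most $\overline W(t_k')$. Hence the discounted loss is at most $\varepsilon$. Passing to a convergent subsequence proves the claim.

(II) *Play under $\alpha$ defines masses that satisfy (9)–(11) below.*

An *edge* is a pair $e=(s,a)\in S\times A$, with tail $e^-=s$ and head $e^+=\tau(s,a)$. For a function $g$ on $S$, write $\Delta_eg=g(e^+)-g(e^-)$. Put $\rho=(1-\delta)/\eta^2$, so that $1-\delta\le\rho\le\eta^2$. With $(s_k)$ the sequence of states under $\alpha$, define

$$m(s)=\rho\sum_{k\ge0}(1-\rho)^k\Pr(s_k=s),\qquad m_e=m(s)\,\alpha_1(a_1\mid s)\,\alpha_2(a_2\mid s).$$

The masses $m_e$ sum to one, and

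$$\sum_{e=(s,a)}m_e\ell(a)\le\eta^2,\qquad\sum_sm(s)(\theta-W(s))=O(\eta^2).\tag{9}$$

The first bound follows from (I) and $1-\rho\le\delta$. The second holds because the expected change of $W$ in one period is $O(1-\delta)$.

The definition of $m$ also gives, for every $g$,

$$\sum_em_e\Delta_eg=\rho\sum_em_e\big(g(e^+)-g(s_0)\big).\tag{10}$$

In particular, the masses entering and leaving any set of states differ by at most $\eta^2$. Moreover, the left side of (10) is nonnegative if $g$ is minimal at $s_0$.

Let $d(s)=\delta(W(s_0)-W(s))/(1-\delta)\ge0$ and $\omega_e=r_t(a)-W(s)$. By optimality, at each state $\Delta_ed-\omega_e$ has mean zero conditional on either player's action. Since $\log m_e=\log m(s)+\log\alpha_1(a_1\mid s)+\log\alpha_2(a_2\mid s)$ on edges of positive mass, we obtain, for each $s$,

$$\sum_{e^-=s}m_e(\Delta_ed-\omega_e)=0,\qquad\sum_{e^-=s}\varphi(m_e)(\Delta_ed-\omega_e)=0.\tag{11}$$

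(III) *Every edge satisfies $m_e|\Delta_ed|=O(1)$.*

We use an identity that will also be needed later. Let $D$ be a function on $S$, let $\{D<x\}\subseteq R\subseteq\{D\le x\}$, and let $\partial R$ be the set of edges with exactly one end in $R$. For any weights $w_e$,

$$\sum_{e^-\in R}w_e\Delta_eD=\sum_ew_e\Delta_e\min\{D,x\}+\sum_{e\in\partial R}w_e|D(e^+)-x|.\tag{12}$$

This is checked edge by edge.

Given $e$ with $\Delta_ed\ne0$, take $D=d$, $w=m$ and $x=d(e^-)$, and choose $R$ so that $e\in\partial R$. The left side is $O(1)$ by (11), and the first sum on the right is nonnegative by (10). The claim follows.

#### A.3.2 Cycles

(IV) *Almost all the mass lies on disjoint cycles that use only $a^*$ and $b^*$.*

At each state $s$, call the heavier of $(s,a^*)$ and $(s,b^*)$ the *main* edge, breaking ties arbitrarily. By independence, the product of their masses equals the product of the masses of $(s,(a_1^*,b_2^*))$ and $(s,(b_1^*,a_2^*))$. Both of the latter profiles have positive loss. So, by (9), the edges that are not main have total mass $O(\eta^2)$.

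Following main edges from any state leads to a cycle. A main edge $e$ on no cycle has mass $O(\eta^2)$. To see this, compare the masses entering and leaving the set of states whose main path uses $e$. Similarly, two main edges $e,e'$ on the same cycle have masses that differ by $O(\eta^2)$. Here use the set of states whose main path meets $e$ before $e'$.

Call a cycle of main edges *heavy* if all its edges have mass at least $\eta$. Call an edge *light* if it is not an edge of a heavy cycle. Every light edge has mass at most $2\eta$, so the total light mass is $\tilde O(\eta)$. A light edge with an end on a heavy cycle has mass $O(\eta^2)$.

(V) *The heavy cycles can be contracted to points.*

Partition $S$ into *blocks*: the heavy cycles, and the remaining single states. Let $D(s)$ be the minimum of $d$ over the block of $s$. Then $D(s_0)=0$ and, by (III), $|D-d|=O(K/\eta)$.

For a heavy cycle $Z$, let $q_Z$ be its length, $k_Z$ the number of times it uses $a^*$, and $m_Z$ its least edge mass. Put

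$$b_Z=m_Z(k_Z-q_Z\theta).$$

For the other blocks put $b_Z=0$, and read any product containing $b_Z$ as zero. We claim that, for every block,

$$\sum_{\substack{e\text{ light}\\e^-\in Z}}m_e\Delta_eD=b_Z+\tilde O(\eta),\qquad\sum_{\substack{e\text{ light}\\e^-\in Z}}\varphi(m_e)\Delta_eD=-b_Z\log\frac{m_Z}\kappa+\tilde O(\eta).\tag{13}$$

Sum (11) over $Z$. On light edges, the terms containing $\omega_e$ contribute $\tilde O(\eta)$. Replacing $d$ by $D$ on light edges also costs $\tilde O(\eta)$, because only edges of mass $O(\eta^2)$ are affected.

On a heavy cycle, $m_e=m_Z+O(\eta^2)$, $\varphi(m_e)=\varphi(m_Z)+O(N\eta^2)$ and $\Delta_ed=O(1/\eta)$. We may therefore replace $m_e$ by $m_Z$ at a cost of $\tilde O(\eta)$. Around the cycle, the $\Delta_ed$ sum to zero, and

$$m_Z\sum_e\omega_e=b_Z+m_Z\sum_{s\in Z}(\theta-W(s))=b_Z+O(\eta^2)$$

by (9). This proves (13).

#### A.3.3 The entropy inequality

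Number the states $1,\dots,K$ so that $D_1\le\dots\le D_K$, blocks are consecutive, and the block of $s_0$ comes first. A *cut* is zero or the last index of a block. For a cut $k$, write $Z\le k$ for the blocks contained in $\{1,\dots,k\}$, and put $b(k)=\sum_{Z\le k}b_Z$.

Let $I_l$ be the set of light edges with $e^+\le l<e^-$, and define

$$\Lambda_l=\sum_{e\in I_l}m_e\big(D_{l+1}-D(e^+)\big)\ge0,$$

so that $\Lambda_0=\Lambda_K=0$. For a cut $k$, apply (12) with $w=m$, $R=\{1,\dots,k\}$ and $x=D_{\min\{k+1,K\}}$. By (10) and (13),

$$0\le\Lambda_k\le b(k)+\tilde O(\eta).\tag{14}$$

If $k$ is the last cut before an index $l$ that is not a cut, then $D_{l+1}=D_{k+1}$, and hence $\Lambda_l\le\Lambda_k$.

(VI) *There is a cut $k$ such that $\beta=b(k)\ge\varepsilon^{1/20}$ and the bounds (15) hold.*

Some heavy cycle has $m_Z\ge1/(3K)$. Since $\theta$ is Diophantine, $|b_Z|\ge(3K)^{-\nu-1}$. By (14), $\max_kb(k)\ge|b_Z|-\tilde O(\eta)\ge\varepsilon^{1/40}$.

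Put $\zeta=L/N$, so that $\exp(-\zeta K)\ge\varepsilon^{1/40}$. For small $\varepsilon$ we also have $\zeta\le1$ and $\log(2K)\le1/\zeta$. Choose a cut $k$ that maximizes $b(k)\exp(-\zeta k)$. Then $\beta=b(k)\ge\varepsilon^{1/20}$.

Let $\beta_l=\beta\exp(-\zeta(k-l))$ for $0\le l\le k$. Every cut $l\le k$ has $b(l)\le\beta_l$, and every $\beta_l$ is at least $\varepsilon^{3/40}$, which dominates $\tilde O(\eta)$. Using (14), we get

$$\Lambda_l\le2\beta_l\ \ (l\le k),\qquad|b_Z|\le2\beta_l\ \ (Z\text{ ends at }l\le k),\qquad\sum_{l\le k}\beta_l=O(\beta/\zeta).\tag{15}$$

We now bound $\Sigma=\sum_{Z\le k}b_Z\log(m_Z/\kappa)$ from both sides.

(VII) *$\Sigma\ge\beta\log(\beta/\kappa)-O(\beta/\zeta)$.*

Write

$$\Sigma=\beta\log\frac\beta\kappa+\sum_{Z\le k}b_Z\log\frac{|b_Z|}\beta+\sum_{Z\le k}b_Z\log\frac{m_Z}{|b_Z|}.$$

The first sum is $O(\beta/\zeta)$, by (15) and the bound $|x\log x|=O(\sqrt x)$ on $[0,2]$.

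In the second sum, $|\log(m_Z/|b_Z|)|\le\nu\log(2q_Z)$, because $\theta$ is Diophantine. Moreover, $\log(2q_Z)\le\min\{q_Z,1/\zeta\}$. So, if $Z$ ends at $l$, its last $\lceil\log(2q_Z)\rceil$ indices $j$ satisfy $\beta_j\ge\beta_l/3$. The term of $Z$ is therefore $O(\sum_{j\in Z}\beta_j)$, and the second sum is also $O(\beta/\zeta)$.

(VIII) *$\Sigma\le O(\beta/\zeta)$.*

Apply (12) with $R=\{1,\dots,k\}$ and $x=D_k$, using the weights $\varphi(m_e)\ge0$ on light edges and zero on the others. Let $J_l$ be the set of light edges with $e^-\le l<e^+$. By (13),

$$\Sigma\le\tilde O(\eta)+\sum_{l=1}^{k-1}(D_{l+1}-D_l)\Big[\sum_{e\in I_l}\varphi(m_e)-\sum_{e\in J_l}\varphi(m_e)\Big].\tag{16}$$

Only cuts $l$ contribute. For such an $l$, let $M_l$ be the mass of $I_l$. By (10), the mass of $J_l$ is at least $M_l$. It is also $\tilde O(\eta)$, hence less than $\kappa/3$. Since $\varphi$ is subadditive and is increasing on $[0,\kappa/3]$, the sum over $J_l$ is at least $\varphi(M_l)$. The bracket in (16) is thus at most

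$$\sum_{e\in I_l}m_e\log\frac{M_l}{m_e}\le\sum_{e\in I_l}m_e\log\frac1{\pi_e}$$

for any positive numbers $\pi_e$ with sum at most one, by Gibbs' inequality. Take

$$\pi_e=\frac{2^{-(e^--l)}}{2|A|}\quad\text{if }e^-\le k,\qquad\pi_e=\frac1{2|A|K}\quad\text{if }e^->k.$$

An edge with $e^+<e^-\le k$ then contributes to (16) at most a constant times

$$m_e\sum_{l=e^+}^{e^--1}(D_{l+1}-D_l)(e^--l)=m_e\sum_{j=e^+}^{e^--1}\big(D_{j+1}-D(e^+)\big).$$

These quantities sum to at most $\sum_{j<k}\Lambda_j=O(\beta/\zeta)$. The edges with $e^->k$ contribute $O(\Lambda_k\log(2K))=O(\beta/\zeta)$. This proves (VIII).

Steps (VI)–(VIII) give

$$\tfrac3{20}N\le\log(\beta/\kappa)=O(1/\zeta)=O(N/L).$$

This is false if $L$ is large enough. Hence $K>N^2/(40L)$ for all small $\varepsilon$, and Lemma 7 completes the proof. ■

### A.4 Proof of Theorem 3

Use the notation of Lemma 7. Let $\overline V=\max_sV_1(s)\ge3-\varepsilon$ and $y(s)=(\overline V-V_1(s))/(1-\delta)$.

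Suppose that $y(s)<1$. At $h_s$, action B yields player 1 at most $\delta\overline V<V_1(s)$, so she plays T. Let $p$ be the probability of R. Define $y_{\mathrm L},y_{\mathrm R}\ge0$ like $y(s)$, using her continuation payoffs after (T, L) and (T, R). Then

$$y(s)=(1-p)\big(\overline V-3+\delta y_{\mathrm L}\big)+p\big(\overline V-1+\delta y_{\mathrm R}\big).$$

The second bracket exceeds one. Hence $p<1$, and the first bracket is at most $y(s)$. With $s'=\tau(s,(\mathrm T,\mathrm L))$, it follows that

$$y(s')\le y_{\mathrm L}\le\frac{y(s)+\varepsilon}{1-\varepsilon}\le y(s)+4\varepsilon,\qquad V_2(s)\le\delta V_2(s').$$

Start at a state $s^0$ with $y(s^0)=0$ and iterate $s\mapsto s'$. Every state in this sequence first appears within $|S|-1$ steps. If $|S|\le1/(4\varepsilon)$, all of them therefore have $y<1$, and so $V_2(s^0)\le0$. But player 2 obtains at least $1-\delta>0$ by playing R at $h_{s^0}$, a contradiction. Lemma 7 gives the bound on each automaton, and Theorem 1 gives the matching upper bound on $K(\varepsilon)$. ■

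## B The prisoner's dilemma

We conclude by comparing three kinds of randomization in one family of games. Up to positive affine changes of payoffs, a prisoner's dilemma in which alternation is efficient has the form

$$\begin{array}{c|cc}&\mathrm C&\mathrm D\\\hline\mathrm C&r_1,r_2&0,1\\\mathrm D&1,0&p_1,p_2\end{array}$$

with $0<p_i<r_i$ and $r_1+r_2<1$. These games form an open set. With public randomization, two states support any point of $\mathcal U_\varepsilon$ for patient players: one state plays a public lottery over profiles, and the other plays (D, D) forever after a deviation.

**Theorem 4** *Suppose that $p_2$ is Diophantine, as it is for almost every such game. Then $K(\varepsilon)=\Theta(\log^2(1/\varepsilon))$. Moreover, there is $c>0$ such that the following holds for small $\varepsilon$. If, for discount factors arbitrarily close to one, some SPE in pure automata with at most $K$ states each gives player 1 at least $1-p_2-\varepsilon$, then $K\ge\varepsilon^{-c}$.*

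**Proof.** Here $v_i=p_i$, and the game is regular and full-dimensional. The point $(1-p_2,p_2)$ is a Diophantine corner, with $a^*=(\mathrm D,\mathrm C)$, $b^*=(\mathrm C,\mathrm D)$ and $\theta=1-p_2$. Theorems 1 and 2 give the first claim.

With pure automata, play enters a cycle of length $q\le K^2$ within $K^2$ periods. Let $w$ be the average payoff over the cycle. For $\delta$ close to one, $w_1\ge\theta-2\varepsilon$. Also $w_2\ge p_2$, because $w$ is the average of the continuation payoffs along the cycle.

If the cycle contains (C, C) or (D, D), then $1-2\varepsilon\le w_1+w_2\le1-(1-r_1-r_2)/q$. Otherwise $qw_1$ is an integer and $\theta-2\varepsilon\le w_1\le\theta$, so $(2q)^{-\nu}\le2\varepsilon q$. In both cases $q$, and hence $K$, is at least a fixed positive power of $1/\varepsilon$ when $\varepsilon$ is small. ■
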